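\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ch}{\operatorname{ch}}

\title{A Logarithmic Lower Bound on the Stretch of\\ Multi-Robot Routing on High-Dimensional Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an $m_1\times\dots\times m_k$ grid, $m_1\ge\dots\ge m_k\ge2$, with a labeled robot on every vertex, and let $d_g$ be the largest distance from a robot to its goal. Yu's \textsc{PartitionAndFlow} algorithm achieves makespan $O(d_g)$ for each fixed $k$. We prove that the constant in this guarantee is $\Omega(\log k)$, whichever algorithm is used and whatever the side lengths are. More precisely, if $D\le m_kk^{1/4}$ and $\lambda=\min\{k,D\}$ exceeds an absolute constant, then the grid has an instance with $D/2\le d_g\le D$ that needs makespan $\Omega(d_g\log\lambda)$. Even in plans of makespan up to $2^{\lambda^{1/25}}d_g$, a constant fraction of its robots travel a distance of $\Omega(d_g\log\lambda)$. It follows that every grid of large dimension has an instance on which each plan loses either a factor $\Omega(\log k)$ against the optimal total distance or a factor $2^{k^{\Omega(1)}}$ against the optimal makespan. The construction nests a bottleneck gadget built from an expander graph. We do not prove a matching upper bound.
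\end{abstract}

\section{Introduction}

We ask how the time needed to route labeled robots on a fully occupied grid depends on the dimension $k$. No plan is shorter than $d_g$, the largest distance from a robot to its goal, and the ratio of a plan's makespan to $d_g$ is called its \emph{stretch}. The \textsc{PartitionAndFlow} (\textsc{PaF}) algorithm of Yu~\cite{yu} has bounded stretch for every fixed $k$. Its analysis does not track how the bound grows with $k$. We show how far any improvement can go:
\begin{itemize}
\item For large $k$, \emph{every} $k$-dimensional grid with sides at least $2$ has an instance on which all plans have stretch $\Omega(\log k)$. In general we obtain stretch $\Omega(\log\min\{k,d_g\})$, where $d_g$ may be prescribed, within a factor of two, anywhere between a large constant and $k^{1/4}$ times the shortest side (Theorem~\ref{t:main}).
\item The detours behind this bound can be avoided only at an enormous cost in time. On every grid of large dimension, some instance has no plan that is within a factor $c\log k$ of the optimal total distance and also within a factor $2^{k^{1/101}}$ of the optimal makespan. Here $c>0$ is an absolute constant (Corollary~\ref{c:tradeoff}).
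\item The main tool is a perfect matching between the vertices of a hypercube, together with an exponentially small fraction of the vertices that meets every nearly shortest path between matched vertices (Lemma~\ref{l:gadget}). This gadget can be nested so that the dimension grows geometrically while the forced detours add up (Theorem~\ref{t:nested}).
\end{itemize}

For algorithm design, the bound applies in particular to the main case of \textsc{PaF}, in which $k$ is fixed and $d_g$ is large but much smaller than every side. It therefore also rules out a guarantee $O(d_g)+g(k)$ with a dimension-free leading constant, for any function $g$. Our constants are very weak. The results concern growth with $k$ and say nothing new about two or three dimensions.

\textbf{Related work}.
Demaine et al.~\cite{demaine} obtained constant stretch on rectangles, and Yu~\cite{yu} obtained it independently in each fixed dimension. Unbounded stretch is known for tightly packed discs~\cite{demaine} and for polyominoes with narrow passages~\cite{fekete}. McManamon and Yu~\cite{mcmanamon} give distance, cut and counting bounds on the makespan in general graphs. We know of no published lower bound on the stretch of obstacle-free grids that grows with the dimension.

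The closest work on hypercubes concerns shortest paths. Lehman and Ron~\cite{lehman} showed that two sets on different levels, matched by inclusion, can be joined by vertex disjoint monotone paths. This can fail if the paths must respect the given matching, even when only edge disjointness is required~\cite{briet}; see also~\cite{cs}. A bound on stretch must handle paths much longer than shortest ones. Our gadget combines two classical ideas. A syndrome names a coordinate, as in Hamming's code~\cite{hamming}. Switching the vertices of an expander one at a time forces a large cut at some moment. Our contribution is their combination and the nesting.

\textbf{Organization}.
Section~\ref{s:prelim} gives the model and the results we quote. Section~\ref{s:gadget} builds the gadget. Section~\ref{s:sketch} explains the nesting informally, and Section~\ref{s:details} carries it out on an infinite grid. Section~\ref{s:grids} transfers it to finite grids and proves the main results. Section~\ref{s:discussion} discusses their scope.

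\section{Preliminaries}\label{s:prelim}

Throughout, $G=(V,E)$ is the $m_1\times\dots\times m_k$ grid with $m_1\ge\dots\ge m_k\ge2$ and $k\ge3$. Each vertex holds one labeled robot. In a step, every robot waits or crosses one edge. No two robots may end the step on the same vertex or cross one edge in opposite directions. An \emph{instance} $p$ gives an initial and a goal configuration, and a \emph{plan} is a sequence of steps leading from the first to the second. The \emph{makespan} of a plan is its number of steps. Its \emph{total distance} is the number of edge crossings made by all robots. We write $d_g(p)$ for the largest distance between the initial and goal vertex of a robot.

In an \emph{exchange instance}, some disjoint pairs of robots must trade places, and every other robot must finish where it started. We call the former robots \emph{paired}.

We also use the infinite grid $\Z^N$ with the $\ell_1$ distance. A \emph{walk} is a sequence of points in which consecutive points are equal or adjacent. Its \emph{length} is the number of edges it crosses. A set $Y\subseteq\Z^N$ is \emph{$M$-periodic} if membership depends only on the coordinates modulo $M$. Its \emph{density} $\mu(Y)$ is then the fraction of $(\Z/M\Z)^N$ that it occupies. Logarithms are binary, and all implied constants are absolute.

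The lower bound uses three classical results. The first is the case $\Delta=12$ of Bollob\'as's lower bound $\Delta/2-\sqrt{\Delta\ln2}$ on the edge expansion of random $\Delta$-regular graphs.

\begin{theorem}[\cite{bollobas}]\label{t:expander}
There is $s_0\ge2$ such that for every even $s\ge s_0$ there is a simple $12$-regular graph $H_s$ on $s$ vertices in which every set of $s/2$ vertices is joined to its complement by at least $3s/2$ edges.
\end{theorem}

A \emph{chain} in a grid is a path along which each edge increases one coordinate by one. The second result follows from the symmetric chain decomposition, in which every chain meets the middle level.

\begin{theorem}[\cite{debruijn}]\label{t:chains}
The vertices of a finite grid can be partitioned into $W$ chains, where $W$ is the largest number of vertices having the same coordinate sum.
\end{theorem}

The third is a special case of Kesten's inequality for concentration functions.

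\begin{theorem}[\cite{kesten}]\label{t:kesten}
There is an absolute constant $c_0$ with the following property. Let $m\ge2$, and take $q$ independent integer random variables, each of which takes any given value with probability at most $1/m$. Then their sum takes any given value with probability at most $c_0/(m\sqrt q)$.
\end{theorem}

For upper bounds only, we use two facts from~\cite[Section~3]{yu}. Every instance on $G$ has a plan of makespan $O(k\sum_im_i)$, which is computed by the algorithm i\textsc{SaG}. The robots on a $3\times2$ grid can be rearranged arbitrarily in $O(1)$ steps.

\section{A Bottleneck Gadget on the Hypercube}\label{s:gadget}

Fix an even $s\ge s_0$. We call the vertices of $H_s$ \emph{slots}. There are $s$ slots and $6s$ edges. Put
\[
\Sigma=\F_2^7,\qquad C=|\Sigma|^{12}=2^{84}.
\]
A \emph{position} is a pair $(a,\alpha)$ with $a$ a slot and $\alpha\in\Sigma^{12}$, so each slot has $C$ positions. We order the twelve edges at each slot, so that $\alpha$ has one entry $\alpha_e$ for each edge $e$ at $a$.

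A \emph{word} $\beta$ assigns a bit in $\F_2$ to every position. Words are thus the vertices of a hypercube of dimension $Cs$. The \emph{check} of $\beta$ at an edge $e$ of $H_s$ is
\[
h_e(\beta)=\sum_{a\in e}\ \sum_{\alpha\in\Sigma^{12}}\beta(a,\alpha)\,\alpha_e\ \in\Sigma .
\]
Flipping the bit at $(a,\alpha)$ adds $\alpha_e$ to the check at each edge $e$ incident to $a$ and affects no other check. The twelve checks around a slot name one of its positions. These positions form the \emph{key} of the word,
\[
K(\beta)=\bigl\{\bigl(a,(h_e(\beta))_{e\ni a}\bigr): a\text{ a slot}\bigr\}.
\]
Let $\beta^*$ be the word obtained from $\beta$ by flipping the $s$ bits in $K(\beta)$. Call a word \emph{jammed} if at least $s$ of its $6s$ checks are zero.

\begin{lemma}[Bottleneck Gadget]\label{l:gadget}
The following hold.
\begin{enumerate}[(i)]
\item At most a $2^{-s}$ fraction of all words are jammed.
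\item $K(\beta^*)=K(\beta)$ for every word $\beta$.
\item Consider a sequence of words from $\beta$ to $\beta^*$ in which consecutive words differ in at most one bit and no word is jammed. Then some word of the sequence differs from $\beta$ in more than $s/24$ positions outside $K(\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map from words to their $6s$ checks is linear. It is onto, because the positions whose $\alpha$ has a single nonzero entry let us change any one check arbitrarily. The checks of a uniformly random word are therefore independent and uniform in $\Sigma$. At least $s$ of them vanish with probability at most $\binom{6s}{s}2^{-7s}\le2^{-s}$, which is (i).

For a set $U$ of slots, let $\beta^U$ be $\beta$ with the key bits of the slots in $U$ flipped. Each endpoint of $e$ that lies in $U$ adds $h_e(\beta)$ to the check at $e$. As $\Sigma$ has characteristic two,
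\begin{equation}\label{e:cut}
h_e(\beta^U)=
\begin{cases}
0&\text{if exactly one endpoint of $e$ is in $U$,}\\
h_e(\beta)&\text{otherwise.}
\end{cases}
\end{equation}
Taking $U$ to be all slots shows that $\beta^*$ and $\beta$ have the same checks. This gives (ii).

For (iii), count the positions of $K(\beta)$ in which the current word differs from $\beta$. The count goes from $0$ to $s$ and changes by at most one at a time, so it equals $s/2$ at some word $\beta'$. This word is obtained from some $\beta^U$ with $|U|=s/2$ by flipping a number $q$ of bits outside $K(\beta)$. By~\eqref{e:cut} and Theorem~\ref{t:expander}, $\beta^U$ has at least $3s/2$ zero checks. The $q$ further flips affect at most $12q$ checks. Since $\beta'$ is not jammed, $3s/2-12q<s$, that is, $q>s/24$.
\end{proof}

\section{From One Detour to Many: A Construction Sketch}\label{s:sketch}

This section is informal, and no proof depends on it.

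\subsection{The Difficulty}

Ask the robot at each word $\beta$ to move to $\beta^*$. Few words are jammed, and each holds one robot at a time. In a short plan almost all robots therefore avoid them. By Lemma~\ref{l:gadget}, these robots make a detour of length proportional to their distance $s$. This gives only a constant stretch.

To get more, one displacement must run into many gadgets, and a detour around one gadget must be useless for the others. Putting gadgets on disjoint sets of coordinates does not help, because the distances then add up as fast as the detours. The gadgets have to share the coordinates of the displacement while keeping the coordinates of their detours apart.

\subsection{Sketch of the Nested Construction}

We replace each bit of a gadget by a block of coordinates. The bit is read from the sum of the block and toggles whenever that sum advances by a fixed large amount. The key then selects some blocks, and the detour takes place in the \emph{unselected} blocks.

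We are still free to choose which coordinates advance inside the selected blocks. A second gadget, with more slots and finer bits, makes this choice. It is laid across all the selected blocks together, so its detour takes place \emph{inside} them. The two detours use different coordinates, and each has length proportional to the displacement. We continue in this way for $r$ levels.

A robot that has started its first detour may have a different key, and the second gadget must still obstruct it. We therefore install a second gadget for every possible selection of blocks. There are $C^s$ selections, but their gadgets share coordinates and cost no extra dimension. If each has $Bs$ slots, for a large constant $B$, then the bound $2^{-Bs}$ of Lemma~\ref{l:gadget}(i) pays for all of them. Each level thus multiplies the dimension by a constant, and $k$ dimensions leave room for $\Omega(\log k)$ levels.

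\section{The Nested Construction: the Details}\label{s:details}

Put $B=2^9$. This section proves the following statement about the infinite grid.

\begin{theorem}[Nested Bottlenecks]\label{t:nested}
Let $r,t\ge1$ be integers, let $s\ge s_0$ be even, and put $d=stB^{r-1}$ and $M=2tB^{r-1}$. There are an integer $N$ with $d/t\le N\le2^{93r}s$, an injective map $\pi:\Z^N\to\Z^N$, and $M$-periodic sets $A,S\subseteq\Z^N$ with the following properties.
\begin{enumerate}[(a)]
\item For every $z$, the vector $\pi(z)-z$ has $d/t$ coordinates equal to $t$ and all others equal to $0$.
\item The set $S^+$ of points within distance $\tau=\lfloor t/(2N)\rfloor$ of $S$ has density at most $6\cdot2^{-s/2}$.
\item The set $A$ has density at least $1/2$. For $z\in A$, every walk from $z$ to $\pi(z)$ that avoids $S$ has length at least $2^{-98}rd$.
\end{enumerate}
\end{theorem}

The coordinates are indexed by a rooted tree with levels $0,\dots,r$. The root has $s$ slots, and every node on levels $1,\dots,r-1$ has $B$ slots. Each slot of a node contains $C$ children of that node, labeled by the elements of $\Sigma^{12}$. There is one coordinate $z_u$ for every node $u$ other than the root, so
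\[
N=sC\sum_{j=1}^{r}(BC)^{j-1}.
\]
Since $BC=2^{93}$, we have $sB^{r-1}\le N\le2^{93r}s$. For $1\le j\le r$ put
\[
s_j=sB^{j-1},\qquad w_j=tB^{r-j},\qquad\text{so that }s_jw_j=d .
\]

For a node $u$ on level $j\ge1$, let $\sigma_u(z)$ be the sum of $z_v$ over the subtree of $u$, including $u$ itself. The \emph{bit} and the \emph{offset} of $u$ are
\[
b_u(z)=\lfloor\sigma_u(z)/w_j\rfloor\bmod2,\qquad
\rho_u(z)=\sigma_u(z)\bmod w_j\ \in\{0,\dots,w_j-1\}.
\]
Both depend only on $z$ modulo $M$, because $2w_j$ divides $M$. A unit step in $\Z^N$ changes at most one sum on each level, and hence at most one bit on each level.

\begin{lemma}[Independence]\label{l:indep}
If $z$ is uniform in $(\Z/M\Z)^N$, then all bits and all offsets are mutually independent and uniform on their ranges.
\end{lemma}

\begin{proof}
The coordinate $z_u$ equals $\sigma_u$ minus the sum of $\sigma_v$ over the children $v$ of $u$. So $z\mapsto(\sigma_u(z))_u$ is a bijection of $(\Z/M\Z)^N$, and the sums are independent and uniform modulo $M$. For $u$ on level $j$, the pairs $(b_u,\rho_u)$ correspond bijectively to the residues of $\sigma_u$ modulo $2w_j$.
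\end{proof}

The only \emph{selection} on level $0$ is the set consisting of the root. A selection on level $j\ge1$ is a set of nodes obtained from a selection on level $j-1$ by choosing one child in every slot of each of its nodes. It has $s_j$ elements.

Let $F$ be a selection on level $j-1$, where $1\le j\le r$, and let $\ch(F)$ be the set of children of its nodes. The nodes of $F$ have $s_j$ slots in total. Fix a bijection between these slots and the vertices of $H_{s_j}$. Together with the labels of the children, it identifies $\ch(F)$ with the positions of the gadget with $s_j$ slots. Every point $z$ then gives a word
\[
\beta_F(z)=(b_u(z))_{u\in\ch(F)} .
\]
Define $S$ to be the set of points $z$ for which $\beta_F(z)$ is jammed for \emph{some} selection $F$ on one of the levels $0,\dots,r-1$.

\begin{lemma}[Size of the Bottleneck]\label{l:small}
$\mu(S^+)\le6\cdot2^{-s/2}$.
\end{lemma}

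\begin{proof}
The number of selections on level $j-1$ is
\[
C^{s_1+\dots+s_{j-1}}\le C^{2s_j/B}=2^{168s_j/512}\le2^{s_j/2}.
\]
For each of them, $\beta_F(z)$ is a uniformly random word by Lemma~\ref{l:indep}. It is jammed with probability at most $2^{-s_j}$. Hence $\mu(S)\le\sum_j2^{-s_j/2}\le2\cdot2^{-s/2}$.

Now use the sums $\sigma_u$ as coordinates on $(\Z/M\Z)^N$. Since $t$ divides every $w_j$, the set $S$ is a disjoint union of cubes with $t$ points on a side. Moving $z$ by a distance of at most $\tau$ changes each $\sigma_u$ by at most $\tau$. So $S^+$ is covered by the same cubes enlarged to side $t+2\tau$, and
\[
\mu(S^+)\le(1+2\tau/t)^N\mu(S)\le(1+1/N)^N\mu(S)\le3\mu(S).\qedhere
\]
\end{proof}

Each point $z$ determines one selection on every level. Let $F_0(z)$ consist of the root, and put
\[
F_j(z)=K\bigl(\beta_{F_{j-1}(z)}(z)\bigr)\subseteq\ch(F_{j-1}(z)),\qquad1\le j\le r .
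\]
This is a selection because a key has one position in each slot. It depends only on the bits of $z$. Define $\pi(z)$ by adding $t$ to the coordinates $z_u$ with $u\in F_r(z)$. There are $s_r=d/t$ of them, so property (a) holds.

\begin{lemma}[Effect of the Displacement]\label{l:pi}
For every $z$ and $1\le j\le r$, with $F=F_{j-1}(z)$, we have $\beta_F(\pi(z))=\beta_F(z)^*$. Moreover, $\pi$ is injective.
\end{lemma}

\begin{proof}
Let $u$ be on level $j$. If $u\in F_j(z)$, its subtree contains exactly $B^{r-j}$ nodes of $F_r(z)$. Then $\sigma_u$ increases by $w_j$ and $b_u$ flips. Otherwise the subtree contains no node of $F_r(z)$, and $\sigma_u$ is unchanged. So the bits that flip on level $j$ are exactly those of $F_j(z)=K(\beta_F(z))$. This is the first claim.

Lemma~\ref{l:gadget}(ii) and induction on $j$ now give $F_j(\pi(z))=F_j(z)$ for all $j$. Thus $z$ is recovered from $\pi(z)$ by subtracting $t$ from the coordinates in $F_r(\pi(z))$.
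\end{proof}

It remains to add up the detours. A bit on level $j$ is cheap to flip if its offset is close to $0$ or to $w_j$, so we must discount such bits. The \emph{margin} of a node $u$ on level $j$ is
\[
\min\{\rho_u(z)+1,\ w_j-\rho_u(z)\}.
\]
To change $b_u$, the sum $\sigma_u$ must move by at least this amount. Put $\eta=1/(192C)$. Let $\ell_j(z)$ be the number of nodes of $\ch(F_{j-1}(z))$ whose margin is at most $\eta w_j$, and define the $M$-periodic set
\[
A=\Bigl\{z:\ \sum_{j=1}^r\frac{\ell_j(z)}{s_j}\le\frac r{48}\Bigr\}.
\]

\begin{lemma}[Few Cheap Bits]\label{l:margin}
$\mu(A)\ge1/2$.
\end{lemma}

\begin{proof}
Take $z$ uniform modulo $M$ and condition on all its bits. This fixes every $F_j(z)$, and by Lemma~\ref{l:indep} the offsets remain uniform. At most $2\eta w_j$ of the $w_j$ possible offsets give a margin of at most $\eta w_j$. The set $\ch(F_{j-1}(z))$ has $Cs_j$ nodes, so the expectation of $\ell_j/s_j$ is at most $2\eta C=1/96$. The sum defining $A$ therefore has expectation at most $r/96$, and Markov's inequality finishes the proof.
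\end{proof}

\begin{lemma}[Detours Add Up]\label{l:detour}
For $z\in A$, every walk from $z$ to $\pi(z)$ that avoids $S$ has length at least $2^{-98}rd$.
\end{lemma}

\begin{proof}
All selections and margins in this proof are those of the starting point $z$. Call the nodes of $\ch(F_{j-1})\setminus F_j$ the \emph{spare} nodes of level $j$. Every proper ancestor of a spare node lies in one of $F_0,\dots,F_{r-1}$ and so is not spare. The subtrees of the spare nodes of all levels are therefore pairwise disjoint.

Fix $j$, put $F=F_{j-1}$, and follow the word $\beta_F(y)$ as $y$ runs along the walk. By Lemma~\ref{l:pi}, it goes from $\beta_F(z)$ to $\beta_F(z)^*$. It changes in at most one bit per step, and it is never jammed because the walk avoids $S$. By Lemma~\ref{l:gadget}(iii), more than $s_j/24$ spare nodes of level $j$ have their bit changed at some time. At least $s_j/24-\ell_j$ of them have margin greater than $\eta w_j$. For each such node, the walk makes more than $\eta w_j$ steps in coordinates belonging to its subtree.

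The subtrees are disjoint, so no step is counted twice, even across levels. The length of the walk is therefore at least
\[
\sum_{j=1}^r\Bigl(\frac{s_j}{24}-\ell_j\Bigr)\eta w_j
=\eta d\Bigl(\frac r{24}-\sum_{j=1}^r\frac{\ell_j}{s_j}\Bigr)
\ge\frac{\eta rd}{48}=\frac{rd}{9216\cdot2^{84}}\ge2^{-98}rd .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nested}]
The bounds on $N$ and property (a) hold by construction, and $\pi$ is injective by Lemma~\ref{l:pi}. Property (b) is Lemma~\ref{l:small}. Property (c) consists of Lemmas~\ref{l:margin} and~\ref{l:detour}.
\end{proof}

\section{The Lower Bound on Arbitrary Grids}\label{s:grids}

\subsection{Makespan}

We can now state the main result in full.

\begin{theorem}[Logarithmic Stretch]\label{t:main}
There are absolute constants $c>0$ and $\lambda_0$ with the following property. Let $G=(V,E)$ be an $m_1\times\dots\times m_k$ grid with $m_1\ge\dots\ge m_k\ge2$. Let $D\le m_kk^{1/4}$ be an integer, and suppose that $\lambda=\min\{k,D\}\ge\lambda_0$. Then $G$ has an exchange instance $p$ with $D/2\le d_g(p)\le D$ and at least $|V|/4$ paired robots such that:
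\begin{enumerate}[(i)]
\item in every plan of makespan at most $2^{\lambda^{1/25}}d_g(p)$, all but at most $2^{-\lambda^{1/25}}|V|$ of the paired robots cross at least $c\,d_g(p)\log\lambda$ edges;
\item every plan has makespan at least $c\,d_g(p)\log\lambda$.
\end{enumerate}
\end{theorem}

The choice $D=\lfloor k^{1/4}\rfloor$ is available on every grid and gives stretch $\Omega(\log k)$.

The sides of $G$ may be far too short to hold one period of the construction. We therefore simulate each axis of $\Z^N$ by the coordinate sum of a group of axes of $G$.

\begin{lemma}[Transfer to a Finite Grid]\label{l:transfer}
Let $d,M,N,\pi,A$ be as in Theorem~\ref{t:nested}, and suppose that
\begin{equation}\label{e:room}
12c_0N^2M\le m_k\sqrt{\lfloor k/N\rfloor}.
\end{equation}
Then there is a map $f:V\to\Z^N$ such that:
\begin{enumerate}[(i)]
\item $f$ takes adjacent vertices to adjacent points;
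\item $|f^{-1}(Y)|\le3\mu(Y)|V|$ for every $M$-periodic set $Y$;
\item there are at least $|V|/8$ disjoint pairs $(x,y)$ of vertices at distance $d$ with $f(x)\in A$ and $f(y)=\pi(f(x))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide the axes of $G$ into $N$ groups of at least $\lfloor k/N\rfloor$ axes each. This writes $G$ as a product $G_1\times\dots\times G_N$ of grids. Let the $u$-th coordinate $f_u(x)$ of $f(x)$ be the sum of the coordinates of $x$ in group $u$. Then (i) holds.

By Theorems~\ref{t:chains} and~\ref{t:kesten} and by~\eqref{e:room}, each $G_u$ can be partitioned into at most $\delta|G_u|$ chains, where $\delta=1/(12N^2M)$. Along a chain, $f_u$ runs through consecutive integers. A chain with $n$ vertices thus has at most $n/M+1$ vertices on which $f_u$ has a given residue modulo $M$. So each residue is taken on a fraction at most $1/M+\delta\le(1+1/N)/M$ of $G_u$. Multiplying over the $N$ factors gives (ii).

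For (iii), put $P=4NM$. Cut each chain into pieces of exactly $P$ consecutive vertices, discarding fewer than $P$ vertices at its end. A \emph{box} is a product of $N$ pieces, one from each $G_u$. The boxes are disjoint, and they miss a fraction at most $NP\delta=1/3$ of $V$. The map $f$ sends each box bijectively onto a translate $Q$ of $\{1,\dots,P\}^N$.

Fix such a $Q$. Since $M$ divides $P$, at least half of its points lie in $A$. By Theorem~\ref{t:nested}(a), a fraction at most $Nt/P\le1/8$ of its points $z$ have $\pi(z)\notin Q$. So there are at least $3|Q|/8$ arcs $z\to\pi(z)$ with $z\in A$ and both ends in $Q$. These arcs form disjoint directed paths, because $\pi$ is injective and increases the coordinate sum. Taking alternate arcs on each path gives at least $3|Q|/16$ disjoint pairs.

Pull these pairs back to the box. Over all boxes we get at least $\frac3{16}\cdot\frac23|V|=|V|/8$ disjoint pairs. The two vertices of a pair are $t$ steps apart along a chain in $d/t$ of the factors and agree in the others. Chains are shortest paths, so their distance is $d$.
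\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We take $\lambda_0$ large enough for each estimate below. Apply Theorem~\ref{t:nested} with
\[
r=\Bigl\lfloor\frac{\log\lambda}{2400}\Bigr\rfloor,\qquad
s=2\Bigl\lfloor\frac{\lambda^{1/24}}2\Bigr\rfloor,\qquad
t=\Bigl\lfloor\frac D{sB^{r-1}}\Bigr\rfloor .
\]
Then $r\ge(\log\lambda)/4800$ and $s\ge s_0$. Also $sB^{r-1}\le2^{93r}s\le\lambda^{1/12}\le D$. Hence $t\ge1$, $D/2\le d\le D$ and $N\le\lambda^{1/12}$.

Since $M\le d\le m_kk^{1/4}$ and $N\le k^{1/12}$, the left side of~\eqref{e:room} is at most $12c_0m_kk^{10/24}$. The right side is at least $m_kk^{11/24}/2$, so~\eqref{e:room} holds. Let $p$ be the exchange instance formed by the pairs of Lemma~\ref{l:transfer}(iii). It has $d_g(p)=d$ and at least $|V|/4$ paired robots.

Put $R=2^{\lambda^{1/25}}$ and consider a plan of makespan $T\le Rd$. We first count the robots that ever visit $f^{-1}(S)$. Append $\tau$ waiting steps to the plan. A robot that visits $f^{-1}(S)$ is in $f^{-1}(S^+)$ at that time and at the next $\tau$ times. At each of the $T+\tau+1$ times, $f^{-1}(S^+)$ holds at most
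\[
|f^{-1}(S^+)|\le18\cdot2^{-s/2}|V|
\]
robots, by Theorem~\ref{t:nested}(b) and Lemma~\ref{l:transfer}(ii). Moreover $\tau+1\ge t/(2N)\ge d/(2N^2)$. The number of robots that visit $f^{-1}(S)$ is therefore at most
\[
\frac{T+\tau+1}{\tau+1}\cdot18\cdot2^{-s/2}|V|
\le54N^2R\,2^{-s/2}|V|\le\frac{|V|}R .
\]
The last inequality uses $s\ge\lambda^{1/24}-2$ and $N\le\lambda^{1/12}$.

Take a paired robot that never visits $f^{-1}(S)$. The image of its route under $f$, reversed if necessary, is a walk that avoids $S$ and leads from some $z\in A$ to $\pi(z)$. By Theorem~\ref{t:nested}(c), the robot crosses at least $2^{-98}rd$ edges. This proves (i) with $c=2^{-98}/4800$.

For (ii), a plan of makespan greater than $Rd$ already satisfies the bound. In any other plan, $|V|/R<|V|/4$ and (i) give a robot that crosses at least $cd\log\lambda$ edges, at most one per step.
\end{proof}

\subsection{Makespan versus Total Distance}

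To compare plans with the true optima, we need upper bounds for exchange instances. The makespan bound uses $k+1$ diagonally shifted partitions, a standard device (see, e.g.,~\cite{chan}).

\begin{proposition}\label{p:upper}
An exchange instance on $G$ with $d_g=d\ge1$ has a plan of total distance $O(d|V|)$. It also has a plan of makespan $O(k^4d)$.
\end{proposition}

\begin{proof}
Every edge of $G$ lies in a $3\times2$ subgraph formed by two faces of a three-dimensional unit cube. Two adjacent robots can therefore be exchanged with total distance $O(1)$, all other robots ending where they were. The ends of a path of length at most $d$ can be exchanged by at most $2d-1$ such operations. Treating the pairs one after another gives the first plan.

For the second, define partitions $\mathcal P_0,\dots,\mathcal P_k$ of $G$ into subgrids. In $\mathcal P_a$, cut every axis between the values $y$ and $y+1$ whenever $y\equiv ad\pmod{(k+1)d}$. Omit any cut that would leave a single value at an end of the axis. All cells then have sides between $2$ and $(k+1)d+2$.

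On each axis a pair spans at most $d$ consecutive gaps, so that axis separates it in at most one partition. There are $k$ axes and $k+1$ partitions, so each pair lies in one cell of some partition. Assign it to one such partition. For $a=0,\dots,k$ in turn, run i\textsc{SaG} in all cells of $\mathcal P_a$ in parallel to exchange the assigned pairs. Each of the $k+1$ rounds takes $O(k^3d)$ steps.
\end{proof}

\begin{corollary}\label{c:tradeoff}
There is an absolute constant $c'>0$ such that, for all sufficiently large $k$, every $k$-dimensional grid with sides at least $2$ has an instance with the following property. Every plan whose makespan is at most $2^{k^{1/101}}$ times the optimal makespan has total distance more than $c'\log k$ times the optimal total distance.
\end{corollary}

\begin{proof}
Take the instance of Theorem~\ref{t:main} with $D=\lambda=\lfloor k^{1/4}\rfloor$, and write $d=d_g(p)$. By Proposition~\ref{p:upper}, a plan as in the statement has makespan $O(2^{k^{1/101}}k^4d)$. For large $k$ this is at most $2^{\lambda^{1/25}}d$. By Theorem~\ref{t:main}(i), at least $|V|/8$ robots then cross $\Omega(d\log k)$ edges each. The optimal total distance is $O(d|V|)$, again by Proposition~\ref{p:upper}.
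\end{proof}

\section{Discussion}\label{s:discussion}

We close with the reach of the lower bound and what it leaves open.

\emph{Other motion models and low density}.
The proof of Theorem~\ref{t:main} uses two rules only: a robot crosses at most one edge per step, and a vertex holds at most one robot. The theorem therefore holds if neighbors may swap directly, and in particular for routing via matchings~\cite{acg}. Full occupancy is not needed either. Both conclusions survive the removal of any robots, provided that more than $2^{-\lambda^{1/25}}|V|$ paired robots remain.

\emph{Stretch and approximation}.
Theorem~\ref{t:main} bounds the optimal makespan itself. It shows that $d_g$ can underestimate the optimum by a factor $\Omega(\log k)$, so an analysis that compares a plan only with $d_g$ cannot prove a better approximation ratio. It does not exclude better ratios for makespan alone that are proved against a stronger lower bound.

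\emph{The remaining gap}.
We have not determined the optimal stretch. For exchange instances, its worst case in dimension $k$ lies between $\Omega(\log k)$ and $O(k^4)$, and we made no attempt to optimize the exponent. Each level of our construction multiplies the dimension by a constant and adds one detour of length proportional to $d_g$, so our argument stops at $\log k$. It would be interesting to know whether stretch polylogarithmic in $k$ is always achievable.

\end{document}
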